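# MULTISTAGE BAYESIAN BIO-ASSAY: EXACT RISK EXPONENTS UNDER z-INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A subject who receives the dose $t$ responds with probability $F(t)$, where $F$ is an unknown distribution function. Different subjects respond independently. The experimenter has $n$ subjects, reports a nondecreasing function $G$ with values in $[0,1]$, and loses $\int (F-G)^2\,dW$, where $W$ is a given distribution function. Kraft and van Eeden [12] found the Bayes estimates for given dosage levels, and constructed a priori distributions for $F$ by a method they called z-interpolation.

Here the dosage levels are to be chosen. An *$r$-stage procedure* treats the subjects in at most $r$ batches. The size and the doses of a batch may depend on the responses in earlier batches and on an independent randomization. Let $R_r(n)$ be the infimum of the Bayes risk over all $r$-stage procedures with at most $n$ subjects. Thus $R_1$ refers to fixed designs, and $R_\infty$ to fully sequential ones.

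We consider z-interpolation with any nonconstant $z$ in $(0,1)$, and a self-similar $W$, such as the uniform distribution or the a priori mean of $F$. We show that $R_r(n)$ equals $n^{-\gamma_r}$ up to a power of $\log n$, and that $R_\infty(n)$ has the exact order $n^{-\gamma_\infty}$. The exponents are given by an explicit recursion, and
$$\tfrac23<\gamma_1<\gamma_2<\cdots<\gamma_\infty<1 .$$
Every additional stage therefore gains a power of $n$. The number of stages needed to reach the sequential order is of order $\log\log n$. One procedure with that many stages, which does not depend on the a priori distribution, reaches it for every such $z$. This last fact comes from a risk bound valid for every $F$ and every continuous $W$.

**2. The a priori distributions and their exponents.** A *dyadic interval* is a closed interval obtained from $[0,1]$ by repeated bisection. Its *depth* is the number of bisections. The left and right halves of $J$ are $J0$ and $J1$. Given two numbers $a_0,a_1$, we define $a_J$ by $a_{[0,1]}=1$ and $a_{Ji}=a_Ja_i$.

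Let $m_J$ be the increment of $F$ over $J$. In z-interpolation, $F$ is carried by $[0,1]$ and $m_{J0}=z_Jm_J$, where the $z_J$ are independent copies of a random variable $z$. Except in Theorem 2, we assume the following.

(A) $P(0<z<1)=1$, and $z$ is not constant.

(B) $W$ gives each dyadic interval $J$ the mass $w_J$, where $w_0,w_1>0$ and $w_0+w_1=1$.

The choice $w_0=\frac12$ gives the uniform distribution, and $w_0=Ez$ gives $W=EF$. The function $F$ is almost surely continuous, since the sum of $Em_J^2$ over the intervals of a given depth tends to zero.

Put $\zeta_0=z$ and $\zeta_1=1-z$. With $\|X\|_p=(E|X|^p)^{1/p}$, let
$$\varphi(\beta,p)=w_0^{\beta}\,\|\zeta_0^{\,4\beta-2}\|_p+w_1^{\beta}\,\|\zeta_1^{\,4\beta-2}\|_p .$$
Define $\beta_r\in(\frac12,\beta_{r-1})$ and $\beta_\infty\in(\frac12,1)$ by
$$\beta_0=1,\qquad \varphi\Big(\beta_r,\frac{\beta_{r-1}}{\beta_r}\Big)=1,\qquad \varphi(\beta_\infty,1)=1,\tag{1}$$
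and put $\gamma_r=1/\beta_r-1$ for $1\le r\le\infty$.

**Lemma 1.** *The equations (1) have unique solutions. The $\gamma_r$ increase strictly to $\gamma_\infty$, with $\gamma_1>\frac23$ and $\gamma_\infty<1$. The ratio $(\gamma_\infty-\gamma_r)/(\gamma_\infty-\gamma_{r-1})$ has a limit $\rho\in(0,1)$.*

*Proof.* The function $\varphi$ is continuous and strictly decreasing in $\beta$. By (A), it is strictly increasing in $p$ when $\beta>\frac12$. We have $\varphi(\frac12,p)=\sqrt{w_0}+\sqrt{w_1}>1$. The inequalities of Jensen and Hölder give
$$\varphi(\tfrac35,\tfrac53)<\sum_i w_i^{3/5}(E\zeta_i)^{2/5}\le1 .$$
So $\beta_\infty$ exists, is unique, and lies in $(\frac12,\frac35)$.

If $b>\beta_\infty$, then $\varphi(\beta,b/\beta)$ is strictly decreasing in $\beta$, exceeds 1 at $\beta_\infty$, and is less than 1 at $b$. Hence each $\beta_r$ exists uniquely, $\beta_\infty<\beta_r<\beta_{r-1}$, and $\beta_1<\frac35$. By continuity, $\beta_r\to\beta_\infty$.

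Near $(\beta_\infty,1)$ the function $\varphi$ is smooth. With $\xi_i=w_i^{\beta_\infty}\zeta_i^{4\beta_\infty-2}$, its partial derivatives at that point are $-D_1$ and $D_2$, where
$$D_1=-\sum_iE\,\xi_i\log(w_i\zeta_i^4)>0,\qquad D_2=\sum_iE\,\xi_i\log(\xi_i/E\xi_i)>0 .$$
The mean value theorem gives
$$(D_1+o(1))(\beta_r-\beta_\infty)=(D_2+o(1))(\beta_{r-1}-\beta_r)/\beta_\infty .$$
The last assertion follows, with $\rho=D_2/(\beta_\infty D_1+D_2)$. ∎

**3. The theorems.** Throughout, $n\ge3$. The letters $c$ and $C$ denote positive constants which may change from line to line. Unless otherwise stated, they depend only on $w_0$ and the law of $z$; in particular they do not depend on $r$.

**Theorem 1.** *Assume (A) and (B). For every finite $r\ge1$,*
$$c^r\,n^{-\gamma_r}\le R_r(n)\le C^r\Big(\frac{n}{\log^2n}\Big)^{-\gamma_r},\tag{2}$$
*and*
$$c\,n^{-\gamma_\infty}\le R_\infty(n)\le C\,n^{-\gamma_\infty}.\tag{3}$$
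*Further, for each fixed $r$ there is an $r$-stage procedure, depending only on $n$, $r$ and $W$, whose Bayes risk is $O\big((n/\log^{2r+2}n)^{-\gamma_r}\big)$ for every $z$ satisfying (A).*

If $g$ is a step function, constant on each of finitely many intervals $I$ which partition the line, write $S(g)=\sum_I\sqrt{W(I)}$.

**Theorem 2.** *Let $W$ be any continuous distribution function. There is a procedure, depending only on $n$ and $W$, with at most $n$ subjects and $\lceil\log_2\log_2n\rceil+2$ stages, whose estimate $\hat F$ satisfies*
$$E_F\int(\hat F-F)^2\,dW\le C\,\inf_g\Big\{\int(F-g)^2\,dW+\frac{S(g)^2}{n}\Big\}\tag{4}$$
*for every distribution function $F$, with an absolute constant $C$. Under (A) and (B) its Bayes risk is $O(n^{-\gamma_\infty})$.*

**Corollary.** *Assume (A) and (B), and let $r=r(n)\sim\kappa\log\log n$ with $\kappa>0$. If $\kappa\log(1/\rho)<1$, then $R_r(n)/R_\infty(n)$ grows faster than every power of $\log n$. If $\kappa\log(1/\rho)>1$, the ratio is at most a power of $\log n$. For $r\ge\lceil\log_2\log_2n\rceil+2$ it is bounded.*

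*Proof.* By Theorem 1 the logarithm of the ratio is $(\gamma_\infty-\gamma_r)\log n+O(\log\log n)$. By Lemma 1 the first term is $(\log n)^{1-\kappa\log(1/\rho)+o(1)}$. The last assertion follows from (3) and Theorem 2. ∎

In the proofs an estimate may be any measurable function. Its projection in $L^2(W)$ on the closed convex set of permitted decisions has no greater loss.

**4. Weights on the dyadic intervals.** If $r$ is finite, put $\beta=\beta_r$ and $b=\beta_{r-1}$. If $r=\infty$, put $\beta=b=\beta_\infty$. In both cases let
$$p=b/\beta,\qquad \alpha=2b-p=p(2\beta-1),\qquad q_i=w_i^\beta\|\zeta_i^{\,4\beta-2}\|_p .$$
Then $1\le p<2$. Also $\alpha\ge2\beta_\infty-1>0$ and $q_i\ge w_iE\zeta_i^2$; these two bounds make the constants below independent of $r$. By (1), $q_0+q_1=1$, so the $q_J$ define a probability measure $Q$.

For finite $r$ let $u_i=q_i$ and $\omega_i=w_i^bq_i^{1-2b}$. For $r=\infty$ let $u_i=\omega_i=\sqrt{w_i}$. In both cases
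$$\pi_J:=q_J^{1-p}\big(w_J^\beta m_J^{4\beta-2}\big)^p=\omega_J\,(u_Jm_J^2)^\alpha .\tag{5}$$

Let $\mathcal F_J$ be generated by the $z_I$ with $I\not\subset J$. It determines $F$ outside the interior of $J$. The *shape* of $F$ on $J$ is its restriction to $J$, with both axes rescaled to $[0,1]$. The shape is a copy of $F$ independent of $\mathcal F_J$.

The definition of $q_i$ gives $E(\pi_{Ji}\mid\mathcal F_J)=q_i\pi_J$, and so $E\pi_J=q_J$. If the $g_J\ge0$ are $\mathcal F_J$-measurable and vanish beyond depth $d$, it follows that
$$E\sum_J\pi_Jg_J=E\sum_{A\text{ of depth }d}\pi_A\sum_{J\supset A}g_J .\tag{6}$$

For $s\ge1$ put $s_J=s\,u_Jm_J^2$. Let $\mathcal L(s)$ be the partition of $[0,1]$ into the maximal dyadic intervals with $s_J\le1$. Its depth has a nonrandom bound. Put
$$T(s)=1+(\omega_0+\omega_1)\sum_{J:\,s_J>1}\omega_J .$$
Then $T(s)$ bounds $\sum\omega_J$ over any partition obtained by bisecting only intervals with $s_J>1$. In particular it bounds the sum over $\mathcal L(s)$.

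**Lemma 2.** *For $s\ge1$ the following hold.*

(a) $ET(s)^2\le Cs^{2\alpha}$.

(b) $E\sum_{J\in\mathcal L(s)}\pi_J=1$. *If $D$ is a nonrandom union of dyadic intervals, the terms with $J\subset D$ contribute at most $Q(D)$.*

(c) *There is a constant $\eta\in(0,1)$ such that the terms with $s_J<\eta$ contribute at most $\frac14$.*

*Proof.* (a) Let $g_J=s_J^{-\alpha}1\{s_J>1\}$, $Y_I=\sum_{J\subset I}\pi_Jg_J$ and $Y=Y_{[0,1]}$. By (5), $T(s)\le1+Cs^\alpha Y$.

Each bisection multiplies $s_J$ by at most $\max u_i<1$. So the sum of $g_J$ along any nested sequence is at most $C$, and (6), applied within $I$, gives $E(Y_I\mid\mathcal F_I)\le C\pi_I$. Grouping pairs of intervals by the smallest dyadic interval containing both, we have
$$Y^2\le2\sum_I\pi_IY_I+2\sum_IY_{I0}Y_{I1}.$$
Since $Y_{I1}$ is $\mathcal F_{I0}$-measurable, it follows that $EY^2\le C\sum_IE\pi_I^2$.

The factor $\pi_{Ji}/\pi_J$ has mean $q_i$ and is at most $w_i^bq_i^{1-p}$. Since $b+1-p\ge\alpha$, Hölder's inequality gives
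$$\sum_iE(\pi_{Ji}/\pi_J)^2\le(\max w_i)^\alpha\sum_iw_i^{p-1}q_i^{2-p}\le(\max w_i)^\alpha<1 .$$
Hence $\sum_IE\pi_I^2\le C$.

(b) Apply (6) with $g_J=1\{J\in\mathcal L(s)\}$, and then with $g_J=1\{J\in\mathcal L(s),\,J\subset D\}$.

(c) By (5) and (a), the contribution is at most $(\eta/s)^\alpha ET(s)\le C\eta^\alpha$. ∎

**5. Lower bounds.** Choose $\delta\in(0,\frac12)$ so that the event
$$F(\tfrac14)\ge\delta,\qquad F(\tfrac12)-F(\tfrac14)\ge\delta,\qquad F(\tfrac12)\le1-\delta\tag{7}$$
has probability at least $\frac12$. Put $v=\delta(1-\delta)$.

We use a family of auxiliary problems. The response curve on $[0,1]$ is $a+hF$, where $a$ and $h$ are known and $\delta\le a<a+h\le1-\delta$. Any bounded number of subjects is allowed. For $x>0$ the *total cost* is
$$x\int(F-G)^2\,dW+h^2N,$$
where $N$ is the number of subjects with doses in $(0,1)$. For $0\le r\le\infty$, let $V_r(x)$ be the infimum of the expected total cost over $a$, $h$ and all $r$-stage procedures. Clearly
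$$V_r(tx)\ge tV_r(x)\qquad(0<t\le1).\tag{8}$$

Let $\Gamma_J$ be the part of the total cost which comes from the interior of $J$, and put $x_J=xw_Jm_J^4$. Given $\mathcal F_J$, responses at doses outside the interior of $J$ can be simulated. The procedure then becomes a randomized procedure for estimating the shape of $F$ on $J$. This is an auxiliary problem with $hm_J$ and $x_J$ in place of $h$ and $x$, and its total cost is $m_J^2\Gamma_J$. Therefore
$$E(\Gamma_J\mid\mathcal F_J)\ge m_J^{-2}V_r(x_J).\tag{9}$$
The next lemma shows that a stage which puts few subjects in $J$ can be removed at the price of a constant factor.

**Lemma 3.** *Let $1\le r<\infty$. Suppose that the first stage is nonrandom and has $k$ subjects in the interior of $J$. On the event $kh^2m_J^2\le1$,*
$$E(\Gamma_J\mid\mathcal F_J)\ge c\,m_J^{-2}V_{r-1}(x_J).$$

*Proof.* Condition on $\mathcal F_J$. Let $a'$ be the response probability at the left end of $J$, and let $h'=hm_J$. In order of dose, the $k$ subjects have response probabilities $a'\le p_1\le\dots\le p_k\le a'+h'$. Let $P$ be the law of their responses $y=(y_1,\dots,y_k)$, and let $P_0$ be the law when all the probabilities equal $a'$. Then
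$$\log\frac{P(y)}{P_0(y)}=\sum_j(y_j-a')\ell_j-\sum_j\mathrm{KL}(a',p_j).$$
Here $\ell_j=\operatorname{logit}p_j-\operatorname{logit}a'$ is nondecreasing in $j$ and lies in $[0,h'/v]$. Each Kullback–Leibler divergence $\mathrm{KL}(a',p_j)$ is at most $h'^2/v$.

Let $\mathcal E$ be the set of $y$ for which $\sum_{j\ge l}(y_j-a')\ge-\sqrt k$ for every $l$. Kolmogorov's inequality gives $P_0(\mathcal E)\ge\frac34$. Summation by parts shows that
$$P(y)\ge e^{-2/v}P_0(y)\qquad(y\in\mathcal E),$$
whatever the shape of $F$ on $J$ may be.

If the $k$ responses are replaced by a fixed vector $y$, the remaining stages form an $(r-1)$-stage procedure for that shape. As in (9), the expectation of $\Gamma_J$ is then at least $m_J^{-2}V_{r-1}(x_J)$. Multiply by $e^{-2/v}P_0(y)$ and sum over $y\in\mathcal E$. ∎

**Lemma 4.** *For $x\ge1$ we have $V_r(x)\ge c^{r+1}x^{\beta_r}$ when $r$ is finite, and $V_\infty(x)\ge c\,x^{\beta_\infty}$.*

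*Proof.* We have $V_0(x)=x\int\operatorname{Var}F\,dW$. The integral is positive by (A), (B) and the continuity of $F$.

Suppose that $V_{r-1}(x)\ge c_{r-1}x^b$ for $x\ge1$. By (8), $V_{r-1}(x)\ge c_{r-1}\min(x,x^b)$ for all $x>0$.

Fix $x\ge1$ and an $r$-stage procedure. By conditioning on its randomization we may take the first stage to be nonrandom. Let $\nu(J)$ be the number of first-stage subjects in the interior of $J$. If $h^2\nu([0,1])\ge x^\beta$, the total cost is already at least $x^\beta$. Otherwise let $D$ be the union of the dyadic intervals with $h^2\nu(J)>4x^\beta q_J$. Summing over the maximal ones gives $Q(D)\le\frac14$.

Take $s=4x^\beta$. Call $J\in\mathcal L(s)$ *good* if
$$J\not\subset D,\qquad s_J\ge\eta,\qquad \pi_J\ge q_J/4 .$$
The intervals violating the last condition contribute at most $\frac14$ to $\sum\pi_J$. So Lemma 2 gives $E\sum_{J\text{ good}}\pi_J\ge\frac14$.

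The event that $J$ is good belongs to $\mathcal F_J$. On it $h^2m_J^2\nu(J)\le s_J\le1$, so Lemma 3 applies. From (5),
$$x_J^b=\frac{\pi_J}{q_J}\Big(\frac{s_J}4\Big)^p,\qquad m_J^{-2}x_J^b=x^\beta\pi_J\Big(\frac{s_J}4\Big)^{p-1}.$$
For good $J$ the first identity bounds $x_J$ away from zero, so that $\min(x_J,x_J^b)\ge cx_J^b$. The second then shows that the expected total cost is at least
$$c\,c_{r-1}\,E\sum_{J\text{ good}}m_J^{-2}x_J^b\ \ge\ c\,c_{r-1}\,x^\beta .$$
Thus we may take $c_r=\min(1,c\,c_{r-1})$, which proves the assertion for finite $r$.

For $r=\infty$ we first show that $V_\infty(1)>0$. Let $f$ and $f'$ be two possible values of $F$. By the chain rule, the Kullback–Leibler divergence between the corresponding laws of the whole experiment is at most $h^2E_fN/v$. If $h^2E_fN\le v/2$, Pinsker's inequality bounds their total variation distance by $\frac12$. The two risks then add up to at least $\frac14\int(f-f')^2dW$. If $h^2E_fN>v/2$, the expected total cost under $f$ exceeds $v/2$. In either case the two expected total costs add up to at least $\frac v2\int(f-f')^2dW$. Averaging over independent copies $f,f'$ of $F$ gives $V_\infty(1)>0$.

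Now take $s=\sqrt x$, so that $s_J^2=x_J$. For $J\in\mathcal L(s)$,
$$m_J^{-2}x_J=x^\beta\pi_Js_J^{2-2\beta}\ge x^\beta\pi_Js_J .$$
By (8), (9) and Lemma 2, the expected total cost is at least $\frac34\eta V_\infty(1)\,x^\beta$. ∎

*Proof of the lower bounds in Theorem 1.* On the event (7), the reduction (9) applies to the original problem with $J=[\frac14,\frac12]$. By (8) and Lemma 4,
$$xR_r(n)+n\ge\tfrac12w_J\delta^4V_r(x)\ge c'x^{\beta_r}\qquad(x\ge1),$$
where $c'\le1$ has the form $c^r$ for finite $r$, and $c$ for $r=\infty$. Choose $x$ so that $c'x^{\beta_r}=2n$. Then $R_r(n)\ge n/x\ge(c'/2)^2n^{-\gamma_r}$. ∎

**6. A procedure with r stages.** We now prove the remaining assertions of Theorem 1 for finite $r$. The procedure keeps a dyadic partition $\mathcal P$. Each $J\in\mathcal P$ carries an estimate $f_J$ and a tolerance $\varepsilon_J$. At the start $\mathcal P$ consists of $[0,1]$, with estimate $\frac12$ and tolerance 1. When $k$ stages remain, put
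$$\Phi_k=\sum_{J\in\mathcal P}w_J^{\beta_k}\varepsilon_J^{4\beta_k-2}.$$
Thus $\Phi_r=1$ and $\Phi_0=\sum w_J\varepsilon_J^2$.

Fix $M\in[1,n]$. When $k\ge1$ stages remain, use the quantities of Section 4 with $k$ in place of $r$. For $J\in\mathcal P$ and dyadic $A\subset J$ put
$$N_J=M\,\frac{w_J^\beta\varepsilon_J^{4\beta-2}}{\Phi_k},\qquad N_A=N_J\,\frac{q_A}{q_J}.\tag{10}$$
If $N_J\varepsilon_J^2\le1$, leave $J$ as it is. Otherwise, for each $A\subset J$ with $N_A>1$, treat a separate group of $\lceil N_A\log n\rceil$ subjects at each endpoint of $A$. All these groups belong to the one stage.

Then inspect the responses from $J$ downward. Bisect $A$ if $N_A>1$ and the observed proportion at its right endpoint exceeds that at its left endpoint by more than $3N_A^{-1/2}$. In that case go on to its halves. An interval $A$ which is reached but not bisected joins the new partition, with $\varepsilon_A=N_A^{-1/2}$. Its estimate $f_A$ is the proportion at its left endpoint, or $\frac12$ if $N_A\le1$. Responses which were not inspected are discarded. The final estimate equals $f_J$ on each $J$ of the last partition.

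Within $J$, the $N_A$ of a given depth add up to $N_J$. At most $1+\log n/\log(1/\max q_i)$ depths receive subjects. A stage therefore uses at most $CM\log^2n$ subjects, and we take $M=cn/(r\log^2n)$. If this is less than 1, the upper bound in (2) is trivial.

Call the experiment *accurate* as long as every inspected proportion is within $N_A^{-1/2}$ of its mean. There are at most $n$ groups, so by Hoeffding's inequality accuracy fails with probability at most $2/n$. In an accurate experiment every bisected $A$ has $N_Am_A^2>1$. Also, every $J\in\mathcal P$ has $m_J\le5\varepsilon_J$, and $|F-f_J|\le6\varepsilon_J$ on $J$. The final loss is then at most $36\Phi_0$.

Suppose that the experiment is accurate through the stage begun with $k$ stages remaining. Let $J\in\mathcal P$ have $N_J\varepsilon_J^2>1$, and let $T^J$ be the function $T$ computed from the shape of $F$ on $J$. The contribution of $J$ to $\Phi_{k-1}$ is a sum over the new intervals $A\subset J$, namely
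$$w_J^bN_J^{1-2b}\sum_A\frac{\omega_A}{\omega_J}\ \le\ w_J^bN_J^{1-2b}\,T^J(25N_J\varepsilon_J^2)\ =\ X_JN_J\Big(\frac{\Phi_k}M\Big)^p,$$
where $X_J=T^J(25N_J\varepsilon_J^2)/(N_J\varepsilon_J^2)^\alpha$. The equality follows from (10) and $\alpha=2b-p$. If $N_J\varepsilon_J^2\le1$, the contribution is
$$w_J^b\varepsilon_J^{4b-2}\le w_J^b\varepsilon_J^{2\alpha}N_J^{1-p}=N_J(\Phi_k/M)^p,$$
and we put $X_J=1$. Let $X=\sum_J(N_J/M)X_J$, which is a weighted average. Then
$$(\Phi_{k-1}/M)^{1/\beta_{k-1}}\le X^{1/b}\,(\Phi_k/M)^{1/\beta_k}.\tag{11}$$

Condition on the responses inspected before this stage and on the $z_I$ of all intervals bisected before it. The values of $F$ at the inspected endpoints depend only on these $z_I$. So the conditioning determines $\mathcal P$, the tolerances and past accuracy, while the shapes on the members of $\mathcal P$ are still distributed as $F$. By Lemma 2(a) and convexity, the conditional expectation of $X^2$ is at most $C$. Since $1/b<2$, iteration of (11) gives
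$$E\big[\Phi_0\,1\{\text{accurate}\}\big]\le C^rM^{1-1/\beta_r}=C^rM^{-\gamma_r}.\tag{12}$$
The Bayes risk is at most $36C^rM^{-\gamma_r}+2/n$. This proves the upper bound in (2).

The procedure depends on the law of $z$ only through the $r$ pairs $(\beta,q_0)$. To remove this dependence, let each $\beta\in[\frac12,1]$ and each $q_0\in(0,1)$ range over the multiples of $1/\lceil\log n\rceil$. This gives at most $\lceil\log n\rceil^{2r}$ procedures. Run them side by side on equal shares of the subjects, each with the largest $M$ allowed by the count above. Report the estimate with the smallest value of $\sum w_J\varepsilon_J^2$. With probability at least $1-2/n$ all the runs are accurate, and the loss is then at most 36 times that value.

Consider the run whose parameters are nearest to the correct ones. For large $n$ its intervals have depth $O(\log n)$, and its tolerances lie between $n^{-1/2}$ and a constant. Its numbers $N_A$ are therefore within a bounded factor of those given by (10) with the correct parameters and the same current partition and tolerances. Such factors change only the constants in the derivation of (11) and (12). For this run $M$ has order at least $n/\log^{2r+2}n$, which proves the last assertion of Theorem 1. ∎

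**7. A procedure with log log n stages.** We prove Theorem 2, which also gives the upper bound in (3). Until the last step the constants are absolute.

Replace $F$ by $F\circ W^{-1}$, with the values 0 and 1 at the endpoints, where responses can be simulated. We may then suppose that $W$ is uniform on $[0,1]$ and that $F$ is any nondecreasing function from $[0,1]$ to $[0,1]$. Write $|A|$ for the length of $A$.

Let $K=\lceil\log_2\log_2n\rceil+1$. Start from the trivial partition and carry out stages numbered $k=K,K-1,\dots,1$. At the beginning of a stage let $\mathcal P$ be the current partition and let $S=\sum_{J\in\mathcal P}\sqrt{|J|}$. If $A$ is obtained from $J\in\mathcal P$ by $j\ge0$ bisections, put
$$N_A=\frac{n\sqrt{|J|}}{12\,k^2\,S\,2^j(j+1)^2},$$
and treat a separate group of $\lfloor N_A\rfloor$ subjects at each endpoint of $A$.

Test the intervals from each $J$ downward, as in Section 6. Now $A$ is bisected if $N_A\ge1$ and its observed increment exceeds $4\sqrt{k/N_A}$. These $K$ stages use at most $2(\pi^2/6)^2n/12<n/2$ subjects.

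Let $S_*$ be the value of $S$ for the resulting partition. In one last stage, treat $\lfloor n\sqrt{|J|}/(2S_*)\rfloor$ subjects at the left endpoint of each of its intervals $J$. Estimate $F$ on $J$ by the observed proportion, or by $\frac12$ if there are no subjects.

Every test uses its own subjects. By Hoeffding's inequality, conditionally on all earlier tests,
$$P(A\text{ is bisected})\le e^{-4k}\quad\text{if }N_Am_A^2\le1,\tag{13}$$
$$P(A\text{ is not bisected})\le e^{-N_Am_A^2/8}\quad\text{if }N_Am_A^2\ge64k.\tag{14}$$

Fix $F$ and a step function $g$, and define $\sigma\ge1$ by
$$\sigma^2=n\int(F-g)^2\,dW+S(g)^2 .$$
We must show that the risk is at most $C\sigma^2/n$. Put $y_A=n\sqrt{|A|}\,m_A^2/\sigma$, and call $A$ *heavy* if $y_A>1$.

(a) *The sum of $\sqrt{|A|}$ over the heavy intervals is at most $C\sigma$.*

Let $3A$ and $5A$ be the intervals concentric with $A$ and 3 or 5 times as long. Call $A$ *near* if $5A$ contains an endpoint of a step of $g$, counting 0 and 1, and *far* otherwise. The near intervals of depth $d$ have total length at most $\sum_I\min(|I|,6\cdot2^{-d})$, where $I$ ranges over the steps. Hence
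$$\sum_{A\text{ near}}\sqrt{|A|}\le\sum_I\sum_{d\ge0}2^{d/2}\min(|I|,6\cdot2^{-d})\le CS(g).$$

Let $B$ be a maximal far interval. Since $F$ is monotone and $g$ is constant on $3B$,
$$\sum_{A\subset B}|A|m_A^2\le2|B|m_B^2\le4\int_{3B}(F-g)^2\,dW .$$
Each point of $3B$ is at a distance between $|B|$ and $7|B|$ from the nearest endpoint of a step. So the intervals $3B$ have bounded overlap. A heavy $A$ has $\sqrt{|A|}\le n|A|m_A^2/\sigma$. The far heavy intervals therefore contribute at most $C(n/\sigma)\int(F-g)^2dW\le C\sigma$.

(b) $ES_*^2\le C\sigma^2$.

Let $Z$ be the sum of $\sqrt{|A|}$ over all bisected intervals. It is bounded for fixed $n$, and $S_*=1+(\sqrt2-1)Z$.

If a test has $N_Am_A^2>1$, then either $A$ is heavy or $N_A>n\sqrt{|A|}/\sigma$. The second alternative implies $2^{j/2}<\sigma/(k^2S)$. At stage $k$ the sum of $\sqrt{|A|}$ over all intervals satisfying this inequality is at most $4\sigma/k^2$. Together with (a), this shows that the tests with $N_Am_A^2>1$ contribute at most $C\sigma$ to $Z$.

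Write the contribution of the other tests as the sum of its successive conditional expectations plus a martingale sum $U$. An interval is tested at most once in each stage. The sum of $\sqrt{|A|}$ over all intervals ever tested is at most $1+\sqrt2Z$. Since $\sum_ke^{-4k}<\frac1{50}$, (13) gives
$$Z\le C\sigma+\tfrac1{50}(1+\sqrt2Z)+U,\qquad EU^2\le\tfrac1{50}E(1+\sqrt2Z).$$
These inequalities imply $EZ^2\le C\sigma^2$.

(c) *A heavy interval $A$ belongs to the final partition with probability at most $C/y_A$.*

Write $y=y_A$, which we may assume larger than a fixed constant. By (b), $P(S_*>\sigma\sqrt y)\le C/y$. Outside this event $S\le\sigma\sqrt y$ at every stage.

Put $H_k=2^k+6k-2$. Then $H_0=-1$ and $H_{k-1}-H_k/2=3k-7$. Since $A$ is heavy, its depth is at most $2\log_2n\le H_K$.

Suppose that at the beginning of stage $k$ we have $S\le\sigma\sqrt y$, and that $A$ lies $h$ bisections below a member of $\mathcal P$, where $0\le h\le H_k$. Let $B\supset A$ lie $i$ bisections above $A$, where $H_{k-1}<i\le h$. Since $m_B\ge m_A$,
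$$N_Bm_B^2\ge\frac{\sqrt y\;2^{\,i-h/2}}{12k^2(h+1)^2}\ge c\,k\sqrt y\;2^{\,i-H_{k-1}} .$$
For large $y$ we may apply (14). Summing over $k$ and $i$, the probability that such a $B$ is ever tested and not bisected is at most
$$\sum_{k\ge1}\sum_{l\ge1}\exp(-ck2^l\sqrt y)\le C/y .$$
If neither exceptional event occurs, then after stage $k$ either $A$ has been bisected or $h\le H_{k-1}$, by downward induction on $k$. Since $H_0=-1$, the interval $A$ has been bisected by the end of stage 1.

(d) *Proof of (4).* The estimate on $J$ has mean squared error at most $2S_*/(n\sqrt{|J|})$ for the value of $F$ at the left endpoint. Summing over the final partition, the risk is at most
$$2E\sum_J|J|m_J^2+\frac{4ES_*^2}n=\frac{2\sigma}n\,E\sum_J\sqrt{|J|}\,y_J+\frac{4ES_*^2}n .$$
In the last sum the intervals which are not heavy contribute at most $S_*$. By (a) and (c), the heavy ones contribute at most $C\sigma$ in expectation. With (b), the risk is at most $C\sigma^2/n$.

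(e) *The Bayes risk.* Return to the original dose scale, assume (A) and (B), and use Section 4 with $r=\infty$. On each $J\in\mathcal L(s)$ let $g$ equal the value of $F$ at the left endpoint. Then
$$S(g)\le T(s),\qquad \int(F-g)^2\,dW\le\sum_{J\in\mathcal L(s)}w_Jm_J^2\le T(s)/s .$$
By (4) and Lemma 2(a), the Bayes risk is at most $C(s^{\alpha-1}+s^{2\alpha}/n)$. Here $\alpha=2\beta_\infty-1$, and the choice $s=n^{1/(2\beta_\infty)}$ gives $Cn^{-\gamma_\infty}$. This completes the proofs of Theorems 1 and 2. ∎

**8. Examples.** Let $W$ be uniform. If $z$ is uniform, as in the example of [12], then
$$\varphi(\beta,p)=2^{1-\beta}\big(1+p(4\beta-2)\big)^{-1/p}.$$
So $\gamma_1$ solves $2^\gamma+2\gamma=3$, and $\beta_\infty$ solves $2^{1-\beta}=4\beta-1$. Numerically,
$$\gamma_1\approx0.6922,\qquad\gamma_2\approx0.7130,\qquad\gamma_\infty\approx0.7134 .$$
The gain in the exponent is small here, and a second stage secures nearly all of it.

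The gain is larger when $F$ tends to have long, nearly flat stretches. Let $z=\frac12$ with probability $\sqrt2-1$, and otherwise let $z$ be $\epsilon$ or $1-\epsilon$ with equal probabilities. As $\epsilon\to0$, the exponents $\gamma_1$ and $\gamma_2$ tend to approximately $0.761$ and $0.945$, while $\gamma_\infty$ tends to 1.

**9. Remarks.**

1. Theorem 1 is unchanged if the same continuous, strictly increasing change of dose scale is applied to $F$ and $W$. It also holds, with other constants, for any weight whose density with respect to $W$ is bounded above and away from zero.

2. Taking $g=\lfloor kF\rfloor/k$ with $k$ near $n^{1/3}$ in (4) gives risk at most $Cn^{-2/3}$ for every $F$. No sequential procedure has a better exponent uniformly in $F$, because $\gamma_\infty\to\frac23$ as the law of $z$ concentrates at $w_0$. The gains in Theorem 1 are therefore not visible in the minimax exponent.

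3. Kraft and van Eeden asked how much their method depends on the experimenter's knowledge of the a priori distribution. Under (A) and (B), not knowing the law of $z$ costs at most a constant factor in sequential experiments. With a fixed number of stages it costs at most a power of $\log n$. These statements concern the procedures above, and not Bayes estimates computed from a wrong a priori distribution.

4. For finite $r$ a logarithmic gap remains in (2), and we do not know whether it can always be closed. Theorem 1 does not cover variables $z$ with mass at 0 or 1, or interpolation of percentiles. The bound (4) applies to those cases as well.

**10. Some related results.** The a priori distributions used here belong to the class studied by Dubins and Freedman [8]. Ramsey [15] developed Bayesian bio-assay with Dirichlet distributions, and Kuo [13] studied the choice of a fixed design under a Dirichlet process. Sequential and two-stage methods for a single percentile are given by Robbins and Monro [16] and by Tang, Banerjee and Michailidis [17]. Graf and Novak [10] studied the average error of quadrature rules under measures of the Dubins–Freedman type, with function values observed exactly. We know of no earlier determination of the exponents in Theorem 1.

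Castro, Willett and Nowak [5] showed that sequential sampling does not improve minimax rates over Hölder classes, but does for piecewise constant functions. Bull [4] obtained gains for spatially inhomogeneous functions. For a fixed design, the risk bound of Chatterjee, Guntuboyina and Sen [7] for isotonic regression charges $k\log(en/k)/n$ for an approximation with $k$ steps. Gao, Han and Zhang [9] showed, for normal errors, that in general an iterated logarithm cannot be avoided there. The corresponding term in (4) is $S(g)^2/n\le k/n$.

Several devices in the proofs are borrowed. Bisection by thresholds goes back to Birman and Solomjak [3], and allocation in proportion to $\sqrt{W(I)}$ is Neyman's rule. Adding lower bounds over disjoint intervals follows Assouad [1]. The weights $\pi_J$ form a multiplicative cascade, and the second-moment argument of Lemma 2 is standard in that theory; see Kahane and Peyrière [11]. Moment equations resembling the last equation in (1) occur in Benjamini and Schramm [2]. Schedules with $\log\log n$ stages, like that of Section 7, are known for bandit problems from Cesa-Bianchi, Dekel and Shamir [6] and from Perchet, Rigollet, Chassang and Snowberg [14].
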